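\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\Ws}{\mathcal W_{\rm sec}}
\newcommand{\Wp}{\mathcal W_{\rm pol}}
\newcommand{\Jl}{J_{\rm lin}}

\begin{document}
\title{\LARGE\bf Coherent Guaranteed Cost Control for Quantum Systems with Polynomial Hamiltonian Uncertainty of Any Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats linear open quantum systems with an unknown time-invariant perturbation Hamiltonian. They are controlled by an added Hamiltonian which may act on all modes. Suppose that total loss exceeds total gain. For polynomial perturbations of degree at most $2d$, with any given bound on the coefficients, we construct a controller of degree $2d$ which guarantees one finite cost bound for all initial states with finite moments. No sector bound is needed. As the control weight tends to zero, the bound can be made to approach the best cost of quadratic controllers on the unperturbed system. The loss condition is necessary, and for $d\ge2$ no polynomial controller of lower degree works. For sector bounded perturbations the controller is quadratic and the bound is explicit. On a family of two-mode plants, no constant quadratic controller improves this bound by more than an absolute factor.
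\end{abstract}

\section{INTRODUCTION}
The Hamiltonian of a quantum device is never known exactly, so robustness is a central concern in quantum feedback control; e.g., see \cite{JNP,PUJ,JPU}. Coherent controllers act without measurement. In the $(S,L,H)$ description \cite{JG}, the simplest one is a term $H_3$ added to the nominal Hamiltonian $H_1$ and the perturbation $H_2$. The guaranteed cost problem asks for an $H_3$ which bounds a long-run average cost for every admissible $H_2$.

Xiang, Petersen and Dong \cite[Theorems 3 and 4]{XPD14} gave linear matrix inequalities (LMIs) which yield a quadratic $H_3$ for quadratic and for sector bounded non-quadratic perturbations. Their Lyapunov matrix is a multiple of the identity. They later added a Popov design with the same restriction \cite{XPD17}, and a design with a general Lyapunov matrix and a non-convex constraint \cite{XPD15}; see also \cite{XPDnq}. These conditions are only sufficient. Moreover, a sector bound allows $H_2$ to grow at most quadratically. It excludes the Kerr Hamiltonian, which is replaced by a saturated version in the stability analysis of \cite{Kerr}.

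Our main result, Theorem \ref{th:main}, dispenses with the sector bound. It covers time-invariant polynomial perturbations of any degree $2d$ and any prescribed size, provided that total loss exceeds total gain and the controller may act on all modes. We prove that the closed loop is well posed for states with finite moments. We also prove that the loss condition cannot be weakened and, for $d\ge2$, that the degree of the controller cannot be lowered. For both perturbation classes in the design theorems of \cite{XPD14}, Theorem \ref{th:sec} replaces the LMI by the same loss condition and gives a closed-form cost bound. Theorem \ref{th:low} gives matching lower bounds on particular families of plants. We do not claim optimality on each individual plant at a fixed control weight.

Several ingredients have earlier sources. Lyapunov operators containing $H_2$ belong to the Popov method \cite{JPU,XPD17}, and our choice of $H_3$ is a form of energy shaping. That a known matrix of negative trace can be stabilized by rotation is due to \cite{CDI}, and by a Hamiltonian rotation to \cite{DF}. Skew-symmetric drifts which equalize decay rates appear in \cite{LNP,AS}. We obtain a dimension-free Hamiltonian version from the self-commutator construction of Fong \cite{Fong}. Moment bounds are an established route to well-posedness \cite{CF}, and our entropy estimate is of the type found in \cite{Holevo,HKV}.

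Section \ref{s:sys} describes the systems and Section \ref{s:pert} the perturbations. Section \ref{s:an} bounds the cost of controllers built from a given nominal design. Section \ref{s:des} contains the design theorems and the lower bounds. An example and conclusions follow in Sections \ref{s:ex} and \ref{s:con}.

\section{QUANTUM SYSTEMS}\label{s:sys}
We consider $n$ modes with annihilation operators $a=(q+ip)/\sqrt2$, and write
\[
x=\begin{bmatrix}q\\p\end{bmatrix},\quad [x_j,x_k]=i\Theta_{jk},\quad
\Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
This differs from the notation of \cite{XPD14} by a unitary change of coordinates. Put $\cN=x^Tx=2a^\dag a+n$. Let $\cS$ be the Schwartz space and $\cO$ the set of symmetric operators which map $\cS$ into itself. They are continuous on $\cS$ by the closed graph theorem. All Hamiltonians belong to $\cO$, and operator relations are understood on $\cS$. For a vector $y$ of operators, $\|y\psi\|^2=\sum_j\|y_j\psi\|^2$. Matrix norms are induced Euclidean norms. The gradient of $X\in\cO$ is defined by $[x,X]=i\Theta\nabla X$.

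The system $(S,L,H)$ has
\[
H=H_1+H_2+H_3,\quad H_1=\tfrac12x^TMx,\quad L=\Lambda x,
\]
with $M$ real symmetric and $\Lambda$ complex. Its generator is
\[
\cG(X)=-i[X,H]+\tfrac12L^\dag[X,L]+\tfrac12[L^\dag,X]L.
\]
We define
\begin{gather*}
F=\Theta(M+\operatorname{Im}\Lambda^\dag\Lambda),\quad
D=\Theta(\operatorname{Re}\Lambda^\dag\Lambda)\Theta^T,\\
\beta=\|\Lambda\|^2,\qquad
\kappa=-\frac{\Tr F}{n}=\frac1n\sum_k[L_k,L_k^*].
\end{gather*}
Thus $\kappa$ is total loss minus total gain, per mode. Since $0\le\Lambda^\dag\Lambda\le\beta I$, we have $\|\operatorname{Im}\Lambda^\dag\Lambda\|\le\beta/2$ and $\Tr D\le2n\beta$.

A trace class operator $\sigma$ is \emph{regular} if all the trace norms $\|\cN^j\sigma\cN^j\|_1$ are finite. Equivalently, its Wigner function is a Schwartz function \cite{KKW}. For a state, this means that all moments are finite. Sets bounded in each of these norms are relatively compact in the topology they define, because $\cN^{-1}$ is compact. A \emph{regular solution} is a family of states $\sigma(t)$, $0\le t<\infty$, continuously differentiable in these norms, with
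\[
\dot\sigma=\cG_*(\sigma):=-i[H,\sigma]+\sum_k\big(L_k\sigma L_k^*-\tfrac12\{L_k^*L_k,\sigma\}\big).
\]
Here $\{\cdot,\cdot\}$ is the anticommutator. Along such a solution, $\frac{d}{dt}\langle X\rangle=\langle\cG(X)\rangle$ for $X\in\cO$. Integration gives the following form of \cite[Lemma 1]{XPD14}.

\begin{lemma}\label{l:diss}
Let $V,W\in\cO$, with $V$ bounded below and $\cG(V)+W\le\lambda$. Then every regular solution satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\langle W\rangle\,dt\le\lambda .
\]
\end{lemma}

Let $\Op(h)$ denote the Weyl quantization of a polynomial $h$. Given a real symmetric $K_0$, let $\cG_0$ be the generator with Hamiltonian $\frac12x^T(M+K_0)x$ and coupling $L$, and put $F_0=F+\Theta K_0$. This linear system acts on Wigner functions as an Ornstein--Uhlenbeck semigroup. It therefore has a regular solution from each regular state, and
\begin{equation}\label{e:ou}
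\cG_0(\Op(h))=\Op\big((F_0x)^T\nabla h+\tfrac12\Tr(D\nabla^2h)\big).
\end{equation}

\section{PERTURBATIONS OF THE HAMILTONIAN}\label{s:pert}
\subsection{Sector Bounded Hamiltonian Perturbations}
For $\mu>0$, let
\[
\Ws(\mu)=\{H_2\in\cO:\ (\nabla H_2)^T\nabla H_2\le\mu^2\cN\}.
\]
The quadratic class of \cite{XPD14} consists of the operators $\frac12x^TE^T\Delta Ex$ with $\Delta$ symmetric and $\|\Delta\|\le2/\gamma$. It lies in $\Ws(2\|E\|^2/\gamma)$.

The non-quadratic class of \cite{XPD14} consists of series $H_2=\sum S_{kl}\zeta^k(\zeta^*)^l$, where $S_{kl}=S_{lk}^*$ and $\zeta=e^Tx$ with $e\in\mathbb C^{2n}$. The termwise derivatives $f',f''$ with respect to $\zeta$ are required to satisfy
\begin{equation}\label{e:w4}
f'^*f'\le\gamma^{-2}\zeta\zeta^*+\delta_1,\qquad f''^*f''\le\delta_2 .
\end{equation}
We take these series and their adjoints to act on $\cS$ and, as in \cite{XPD14}, compute commutators termwise.

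\begin{lemma}\label{l:incl}
Put $s=[\zeta,\zeta^*]$ and $\eta=\delta_1+|s|/\gamma^2$. Then (\ref{e:w4}) implies $H_2\in\Ws(\mu)$ with
\[
\mu=2|e|^2/\gamma+|e|\big(2\sqrt\eta+\sqrt{|s|\delta_2}\big)/\sqrt n .
\]
\end{lemma}

\emph{Proof:} By continuity in $\delta_1$, assume $\eta>0$. Let $A_1=(\gamma^{-2}\zeta\zeta^*+\eta)^{1/2}$ and $A_2=(\gamma^{-2}\zeta^*\zeta+\eta)^{1/2}$. Then $f'^*f'\le A_j^2$, so $\|A_j^{-1}f'^*\|\le1$ for $j=1,2$. The polar decomposition of $\zeta$ gives
\[
\|\phi\|^2=\gamma^{-2}\|A_1^{-1}\zeta\phi\|^2+\eta\|A_2^{-1}\phi\|^2 .
\]
Take $\phi=f'^*\psi$ and use $\zeta f'^*=f'^*\zeta+sf''^*$ and $|s|\le\gamma^2\eta$. This yields
\[
\|f'^*\psi\|\le\gamma^{-1}\|\zeta\psi\|+\big(\sqrt{|s|\delta_2}+\sqrt\eta\big)\|\psi\|.
\]
Also $\|f'\psi\|\le\gamma^{-1}\|\zeta\psi\|+\sqrt\eta\|\psi\|$. The claim follows from $\nabla H_2=ef'+\bar ef'^*$, $\|\zeta\psi\|\le|e|\|x\psi\|$ and $\sqrt n\|\psi\|\le\|x\psi\|$.
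\hfill$\Box$

\subsection{Polynomial Hamiltonian Perturbations}
For an integer $d\ge1$ and $\mu>0$, let $\Wp(d,\mu)$ be the set of all $\Op(h)$, where $h$ is a real polynomial of degree at most $2d$ with coefficients in $[-\mu,\mu]$. No sign condition is imposed. The case $d=2$ includes Kerr, cross-Kerr, three-wave and four-wave mixing terms.

The leading form of the Weyl symbol of a product is the product of the leading forms. We combine this with a standard inequality of G\aa rding type.

\begin{lemma}\label{l:gard}
Consider real polynomials $h$ of degree $2j$ with uniformly bounded coefficients, whose leading forms are at least $c|x|^{2j}$ for a fixed $c>0$. Then the operators $\Op(h)$ are uniformly bounded below.
\end{lemma}

\emph{Proof:} The operator $\Op(h)$ is the integral of the polynomial $\exp(-\frac14\sum_k\partial_k^2)h$ against the resolution of the identity by coherent states. This polynomial has the same leading form as $h$ and uniformly bounded coefficients. Hence it is uniformly bounded below.
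\hfill$\Box$

\section{PERFORMANCE ANALYSIS}\label{s:an}
Let $R>0$ be real symmetric with least eigenvalue $r$, and let $\rho\ge0$. The cost of a regular solution is
\[
J=\limsup_{T\to\infty}\frac1T\int_0^T\big\langle x^TRx+\rho(\nabla H_3)^T\nabla H_3\big\rangle\,dt .
\]
For $H_3=\frac12x^TKx$ the operator in brackets is $x^T(R+\rho K^2)x$, so this extends the cost of \cite{XPD14}.

Throughout this section we fix real symmetric matrices $K_0$ and $P$ with
\begin{equation}\label{e:lyap}
P>0,\qquad F_0^TP+PF_0+R\le0 .
\end{equation}
This condition does not involve the uncertainty. With $v=x^TPx$, (\ref{e:ou}) gives
\begin{equation}\label{e:v}
\cG_0(v)\le-x^TRx+\Tr(PD).
\end{equation}
For $\omega>0$ we choose the controller and Lyapunov operator
\begin{equation}\label{e:ctrl}
H_3=\tfrac12x^TK_0x+\omega v^d,\qquad V=v^d+H_2/\omega .
\end{equation}
Then $H=\frac12x^T(M+K_0)x+\omega V$. Since $V$ commutes with its powers,
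\begin{equation}\label{e:key}
\cG(V^j)=\cG_0(V^j),\qquad j\ge1 .
\end{equation}
Only the linear generator remains, and $H_2$ enters with the factor $1/\omega$.

\subsection{Sector Bounded Hamiltonian Perturbations}
\begin{theorem}\label{th:ansec}
Assume (\ref{e:lyap}), and put $b=\|M+K_0\|+\beta$. Let $\omega\ge2b\mu/r$, $K=K_0+2\omega P$ and $H_3=\frac12x^TKx$. Then for every $H_2\in\Ws(\mu)$, every regular solution satisfies
\[
J\le\frac{1+\rho\|K\|^2/r}{1-b\mu/(r\omega)}\,\Tr(PD).
\]
\end{theorem}

The proof uses two estimates on $H_2$.

\begin{lemma}\label{l:sec}
If $H_2\in\Ws(\mu)$, then $\cG_0(H_2)\le b\mu\cN$, and $H_2+\mu\cN$ is bounded below.
\end{lemma}

\emph{Proof:} By the definition of the gradient, $\cG_0(H_2)$ is the symmetric part of
\[
-\big(x^T(M+K_0)+iL^\dag\Lambda\big)\Theta\nabla H_2 .
\]
Hence $|\langle\psi,\cG_0(H_2)\psi\rangle|$ is at most
\begin{equation}\label{e:cs}
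\big(\|M+K_0\|\|x\psi\|+\|\Lambda\|\|L\psi\|\big)\,\mu\|x\psi\|,
\end{equation}
which gives the first claim.

Now apply (\ref{e:cs}) to the auxiliary system with zero Hamiltonian and $L=a$. Start it from a finite combination of number states with $\langle a^\dag a\rangle=\nu$. The state stays in a finite-dimensional space and tends to the vacuum, and $\langle a^\dag a\rangle=\nu e^{-t}$ at time $t$. So the initial value of $\langle H_2\rangle$ differs from its vacuum value by at most
\begin{align*}
\mu\int_0^\infty\!\sqrt{\nu e^{-t}(2\nu e^{-t}+n)}\,dt
&\le\mu(\sqrt2\,\nu+2\sqrt{n\nu})\\
&\le\mu(2\nu+2n).
\end{align*}
The last expression is $\mu(\langle\cN\rangle+n)$. Such vectors are dense in $\cS$, so the second claim follows.
\hfill$\Box$

\emph{Proof of Theorem \ref{th:ansec}:} The controller is (\ref{e:ctrl}) with $d=1$. Evaluating (\ref{e:lyap}) on eigenvectors of $P$ and using $\|F_0\|\le b$ gives $P\ge\frac r{2b}I\ge\frac\mu\omega I$. Thus $V$ is bounded below by Lemma \ref{l:sec}. By (\ref{e:v}), (\ref{e:key}) and the same lemma,
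\[
\cG(V)+\Big(1-\frac{b\mu}{r\omega}\Big)x^TRx\le\Tr(PD).
\]
Apply Lemma \ref{l:diss} and $R+\rho K^2\le(1+\rho\|K\|^2/r)R$.
\hfill$\Box$

\begin{remark}
We do not prove existence of solutions for every $H_2\in\Ws(\mu)$. The proof verifies the generator inequality on which the bounds of \cite{XPD14} rest, so the result holds in the setting of that paper. For polynomial perturbations, existence is part of the next theorem.
\end{remark}

\subsection{Polynomial Hamiltonian Perturbations}
\begin{theorem}\label{th:anpol}
Assume (\ref{e:lyap}). There are constants $\omega_0\ge1$ and $C_0$, depending only on $n,d,\mu,M,\Lambda,R,K_0,P$, with the following property. Let $\omega\ge\omega_0$, let $H_3$ be given by (\ref{e:ctrl}), and let $H_2\in\Wp(d,\mu)$. Then each regular initial state has exactly one regular solution, each of its moments is bounded in time, and
\[
J\le\Tr(PD)+C_0/\omega+C_0\rho\,\omega^2 .
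\]
\end{theorem}

Below, $c,C,c_j,C_j$ are positive constants which may change from line to line. They do not depend on $\omega\ge\omega_0$, $H_2$, $\rho$ or the initial state. We first settle well-posedness.

\begin{lemma}\label{l:wp}
If $\omega_0$ is large enough, each regular initial state has exactly one regular solution. For each $j\ge1$, $\langle\cN^j\rangle$ is bounded in time and
\begin{equation}\label{e:mom}
\limsup_{t\to\infty}\langle\cN^j\rangle\le C_j .
\end{equation}
\end{lemma}

\emph{Proof:} The leading form of $V$ is $u=(x^TPx)^d+h_{2d}/\omega$, where $h_{2d}$ is the part of degree $2d$ of the symbol of $H_2$. By (\ref{e:lyap}),
\[
(F_0x)^T\nabla u\le-d\,(x^TPx)^{d-1}x^TRx+C|x|^{2d}/\omega .
\]
So we can fix $\omega_0$ and $c$ such that
\begin{equation}\label{e:lead}
u\ge c|x|^{2d},\qquad (F_0x)^T\nabla u\le-2cu .
\end{equation}
The symbol of $V^j$ has uniformly bounded coefficients and leading form $u^j$. By (\ref{e:ou}), the leading form of $-\cG_0(V^j)-cV^j$ is at least $cu^j$. Lemma \ref{l:gard} now gives
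\begin{gather}
c_j\cN^{dj}-C_j\le V^j\le C_j\cN^{dj},\label{e:equiv}\\
\cG_0(V^j)\le-cV^j+C_j .\label{e:drift}
\end{gather}
Together with (\ref{e:key}), these prove the moment bounds for any regular solution.

For existence, note that $V$ is globally elliptic, that is, its leading form is positive definite. Such an operator is essentially self-adjoint on $\cS$ and has an orthonormal basis of eigenvectors in $\cS$ \cite[Section 26]{Shubin}. By (\ref{e:equiv}), $\cS$ is the common domain of the powers of $V$, and a state is regular exactly when all $\langle V^{2j}\rangle$ are finite.

For $\tau>0$, let $\sigma_\tau(t)$ follow the linear system $\cG_0$, except that at each time $\tau,2\tau,\dots$ it is conjugated by $e^{-i\tau\omega V}$. Conjugation by any $e^{-isV}$ preserves $\langle V^j\rangle$. Hence (\ref{e:equiv}) and (\ref{e:drift}) bound each moment of $\sigma_\tau(t)$, and of its conjugates, uniformly in $\tau$, $t$ and $s$. By Taylor's formula, each jump equals $-i\tau\omega[V,\sigma_\tau]+O(\tau^2)$. Therefore
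\[
\sigma_\tau(t)=\sigma(0)+\int_0^t\cG_*(\sigma_\tau(s))\,ds+O(\tau)
\]
on bounded intervals, in each norm $\|\cN^j\cdot\cN^j\|_1$. By the Arzel\`a--Ascoli theorem, a sequence with $\tau\to0$ converges locally uniformly in all these norms. Its limit is a regular solution.

For uniqueness, let $\xi$ be the difference of two regular solutions with the same initial state. The Cauchy--Schwarz inequality gives
\begin{align*}
\tfrac{d}{dt}\Tr\xi^2&=2\sum_k\Tr\big(\xi L_k\xi L_k^*-\xi^2L_k^*L_k\big)\\
&\le\sum_k\Tr\big(\xi^2[L_k,L_k^*]\big)=n\kappa\Tr\xi^2 .
\end{align*}
Hence $\xi=0$.
\hfill$\Box$

\emph{Proof of Theorem \ref{th:anpol}:} It remains to bound $J$. We use one step of averaging. By Williamson's theorem, $v$ is diagonal in the number basis $|k\rangle$, $k\in\mathbb N^n$, of suitable canonical modes. Its eigenvalues satisfy $c(1+|k|)\le v_k\le C(1+|k|)$. In this basis $\cS$ consists of the rapidly decreasing sequences. The entries $(H_2)_{kl}$ vanish for $|k-l|>2d$ and are at most $Cv_k^d$ in modulus. Define
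\[
X_{kl}=\frac{(H_2)_{kl}}{v_k^{d-1}+v_k^{d-2}v_l+\dots+v_l^{d-1}} .
\]
Then $X\in\cO$ is banded, $|X_{kl}|\le Cv_k$, and $[v^d,X]=[v,H_2]$. Since $\cG=\cG_0-i[\,\cdot\,,\omega v^d+H_2]$, it follows that
\begin{gather*}
\cG(v+X/\omega)=\cG_0(v)+Y/\omega,\\
Y=\cG_0(X)-i[X,H_2].
\end{gather*}
The operator $Y$ is banded with $|Y_{kl}|\le Cv_k^{d+1}$. The Schur test and Lemma \ref{l:gard} give $\pm X\le C\cN$ and $Y\le Cv^{d+1}\le C\cN^{2d}$. In particular $\langle v+X/\omega\rangle$ is bounded in time. Integrating, and using (\ref{e:v}) and (\ref{e:mom}), we obtain
\[
\limsup_{T\to\infty}\frac1T\int_0^T\langle x^TRx\rangle\,dt\le\Tr(PD)+C/\omega .
\]
Finally, $\omega^{-2}(\nabla H_3)^T\nabla H_3$ has a symbol of degree at most $4d-2$ with bounded coefficients. It is therefore at most $C\cN^{2d}$, and (\ref{e:mom}) bounds the control term by $C\rho\,\omega^2$.
\hfill$\Box$

\begin{remark}
If $H_2$ has degree less than $2d$, then (\ref{e:lead}) holds for every $\omega>0$. One fixed controller (\ref{e:ctrl}) thus gives a finite cost for all such $H_2$, without any prior bound on their coefficients. The cost bound then depends on $H_2$.
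\end{remark}

\section{COHERENT GUARANTEED COST CONTROLLER DESIGN}\label{s:des}
We now construct $K_0$ and $P$ and examine what other controllers can achieve. We say that $H_3$ \emph{guarantees the cost} $\lambda$ on a class of perturbations if, for each $H_2$ in the class and each regular initial state, a regular solution exists and has $J\le\lambda$. Let $\Jl$ be the infimum of $\Tr(PD)$ over all pairs $(K_0,P)$ satisfying (\ref{e:lyap}). By the Lyapunov equation, this is the infimal cost of stabilizing constant quadratic controllers when $H_2=0$ and $\rho=0$.

\subsection{Polynomial Hamiltonian Perturbations}
\begin{theorem}\label{th:main}
Let $d\ge1$ and $\mu>0$.

(i) If $\kappa>0$, then $\Jl\le\|R\|\Tr D/\kappa$. For each $\eta>0$ there are a controller (\ref{e:ctrl}) of degree $2d$ and a constant $C_\eta$ such that, for every $\rho\ge0$, this controller guarantees the cost
\[
\Jl+\eta+C_\eta\rho
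\]
on $\Wp(d,\mu)$. The constant $C_\eta$ depends also on $d$, $\mu$, $R$ and the plant.

(ii) If $\kappa\le0$, then no $H_3\in\cO$, even a time-dependent one, guarantees a finite cost for $H_2=0$.

(iii) If $d\ge2$, then no time-invariant polynomial $H_3$ of degree less than $2d$ guarantees a finite cost on $\Wp(d,\mu)$.
\end{theorem}

The proof rests on two lemmas. The first supplies the nominal design.

\begin{lemma}\label{l:eq}
For each $0<\varepsilon\le\frac12$ there are real symmetric $K_0$ and $P$ such that
\begin{gather*}
F_0^TP+PF_0=-\kappa P,\\
\|P-I\|\le\varepsilon,\qquad\|M+K_0\|\le13\beta/\varepsilon .
\end{gather*}
\end{lemma}

\emph{Proof:} Identify $\mathbb R^{2n}$ with $\mathbb C^n$ by $z=q+ip$. The matrix $\Theta\operatorname{Im}\Lambda^\dag\Lambda$ acts as $z\mapsto B_1z+B_2\bar z$, with $\|B_j\|\le\beta/2$. Write
\[
B_1=-\tfrac\kappa2I+S_0+iS_1
\]
with $S_0,S_1$ Hermitian. Then $\Tr S_0=0$, $\|S_0\|\le\beta$ and $\|S_1\|\le\beta/2$. The matrix $\Theta(M+K_0)$ acts as $z\mapsto-i(K_1z+K_2\bar z)$, where $K_1=K_1^\dag$ and $K_2=K_2^T$ may be chosen freely. We seek $P$ of the form $z\mapsto P_1z$ with $P_1$ Hermitian. The required identity then reduces to
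\begin{gather}
\{P_1,S_0\}+i[K_1-S_1,P_1]=0,\label{e:k1}\\
P_1K_2+K_2P_1^T=-i(P_1B_2+B_2^TP_1^T).\label{e:k2}
\end{gather}

Following \cite{Fong}, order an orthonormal eigenbasis $e_j$ of $S_0$ so that the partial sums $t_j$ of the eigenvalues lie in $[0,2\|S_0\|]$. To do so, take a non-negative eigenvalue whenever one is left and the current sum is below $\|S_0\|$, and otherwise take a non-positive one. The matrix $T=\sum_{j<n}\sqrt{t_j}\,e_{j+1}e_j^\dag$ satisfies $T^\dag T-TT^\dag=S_0$ and $\|T\|^2\le2\beta$.

Write $T=T_1+iT_2$ with $T_1,T_2$ Hermitian. Put $X=T_1/\|T\|$ and $Y=2\|T\|T_2$, or $X=Y=0$ if $T=0$. Then $S_0=i[X,Y]$, $\|X\|\le1$ and $\|Y\|\le4\beta$. Set
\[
P_1=I+\varepsilon X,\qquad K_1=S_1+\{Y,P_1\}/\varepsilon .
\]
Then $i[K_1-S_1,P_1]=\{i[Y,X],P_1\}=-\{S_0,P_1\}$, which is (\ref{e:k1}). Also $\|K_1\|\le\beta/2+12\beta/\varepsilon$.

Let $Z$ be the right side of (\ref{e:k2}). It is symmetric, so $K_2=\int_0^\infty e^{-tP_1}Ze^{-tP_1^T}dt$ is a symmetric solution, and $\|K_2\|\le3\beta/2$. Hence $\|M+K_0\|\le2\beta+12\beta/\varepsilon\le13\beta/\varepsilon$.
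\hfill$\Box$

The second lemma concerns the entropy $\Ent(\sigma)=-\Tr\sigma\log\sigma$. Recall that the thermal state maximizes the entropy among states with a given upper bound on $\langle\cN\rangle$.

\begin{lemma}\label{l:ent}
For any Hamiltonian $H(t)\in\cO$, every regular solution satisfies
\begin{multline*}
\Ent(\sigma(T))-\Ent(\sigma(0))\\
\ge\int_0^T\sum_k\langle L_k^*L_k\rangle\log\frac{\langle L_k^*L_k\rangle}{\langle L_kL_k^*\rangle}\,dt\ge-n\kappa T .
\end{multline*}
\end{lemma}

\emph{Proof:} Let $f_\varepsilon(s)=\int_0^s\log(1+y/\varepsilon)\,dy$. At a fixed time, let $\sigma$ have an orthonormal eigenbasis $\phi_i$ with eigenvalues $s_i$. If $s_i>0$, then $\phi_i\in\cS$ and $\langle\phi_i,[H,\sigma]\phi_i\rangle=0$. Since $f_\varepsilon'(0)=0$, the Hamiltonian does not contribute to $\frac d{dt}\Tr f_\varepsilon(\sigma)=\Tr f'_\varepsilon(\sigma)\dot\sigma$. With $w^k_{ij}=|\langle\phi_i,L_k\phi_j\rangle|^2$, we get
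\[
-\tfrac d{dt}\Tr f_\varepsilon(\sigma)=\sum_{k,i}\ \sum_{j:\,s_j>0}w^k_{ij}\,s_j\log\frac{s_j+\varepsilon}{s_i+\varepsilon}.
\]
Each term is at least $-w^k_{ij}s_i$. Moreover,
\[
\sum_{i,j}w^k_{ij}s_j=\langle L_k^*L_k\rangle,\qquad
\sum_{i,j}w^k_{ij}s_i\le\langle L_kL_k^*\rangle .
\]
Integrate over $[0,T]$ and let $\varepsilon\downarrow0$. The left side tends to the entropy difference, because $f_\varepsilon(s)+s\log\varepsilon$ decreases to $s\log s-s$ and $\Tr\sigma=1$. On the right, Fatou's lemma and the log-sum inequality give the first bound. The second follows from $y\log(y/y')\ge y-y'$.
\hfill$\Box$

\emph{Proof of Theorem \ref{th:main}:} (i) Multiply the matrix $P$ of Lemma \ref{l:eq} by $\|R\|/(\kappa(1-\varepsilon))$. It then satisfies (\ref{e:lyap}), and letting $\varepsilon\to0$ gives the bound on $\Jl$. Now choose a pair satisfying (\ref{e:lyap}) with $\Tr(PD)\le\Jl+\eta/2$. Apply Theorem \ref{th:anpol} with $\omega=\max(\omega_0,2C_0/\eta)$.

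(ii) Start from the thermal state with $\langle\cN\rangle=\nu$. By Lemma \ref{l:ent}, the entropy of a regular solution never falls below its initial value. Hence $\langle\cN\rangle\ge\nu$ at all times, and $J\ge r\nu$. Here $\nu$ can be arbitrarily large.

(iii) Take $H_2=\varepsilon\Op(q^Tp\,|x|^{2d-2})$, with $\varepsilon>0$ so small that $H_2\in\Wp(d,\mu)$. Let $U=q^Tq-p^Tp$. Since $U$ is quadratic, its commutator with a polynomial is given by the Poisson bracket and does not raise the degree. So only $H_2$ contributes to the part of degree $2d$ of $\cG(U)$, which equals
\[
\varepsilon\big(2|x|^{2d}+8(d-1)(q^Tp)^2|x|^{2d-4}\big).
\]
Lemma \ref{l:gard} gives $\cG(U)\ge\varepsilon\cN^d-C$. By Jensen's inequality and $\pm U\le\cN$,
\[
\tfrac d{dt}\langle U\rangle\ge\varepsilon|\langle U\rangle|^d-C .
\]
From a coherent state with large $\langle U\rangle$, this forces blow-up in finite time. Thus no regular solution starts from that state.
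\hfill$\Box$

\subsection{Sector Bounded Hamiltonian Perturbations}
By Section \ref{s:pert}, the next result applies to both classes in \cite[Theorems 3 and 4]{XPD14}, for all values of $\gamma,\delta_1,\delta_2$.

\begin{theorem}\label{th:sec}
Let $\kappa>0$ and $\mu>0$. There is a real symmetric $K$ with
\[
\|K\|\le\|M\|+26\beta+324\,\beta\mu/\kappa
\]
such that, for $H_3=\frac12x^TKx$ and every $H_2\in\Ws(\mu)$, every regular solution satisfies
\[
J\le\frac{6\Tr D}{\kappa}\big(\|R\|+\rho\|K\|^2\big).
\]
In particular, for $R=I$ and an absolute constant $C$,
\begin{equation}\label{e:order}
J\le Cn\frac\beta\kappa\Big[1+\rho\Big(\|M\|+\beta+\frac{\beta\mu}\kappa\Big)^2\Big].
\end{equation}
\end{theorem}

\emph{Proof:} Take $K_0$ and $P$ from Lemma \ref{l:eq} with $\varepsilon=\frac12$. Then $b\le27\beta$, and (\ref{e:lyap}) holds with $\frac\kappa2I$ in place of $R$. Put $\omega=4b\mu/\kappa$ and $K=K_0+2\omega P$, which has the stated norm bound. Theorem \ref{th:ansec}, with weights $\frac\kappa2I$ and $0$, bounds the long-run average of $\frac\kappa2\langle\cN\rangle$ by $2\Tr(PD)\le3\Tr D$. Now use $R+\rho K^2\le(\|R\|+\rho\|K\|^2)I$ and $\Tr D\le2n\beta$.
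\hfill$\Box$

\subsection{Lower Bounds on the Cost}
Let $n$ be even, $0<\kappa\le\beta/4$ and $m\ge0$. Consider the plant
\begin{equation}\label{e:plant}
\begin{gathered}
H_1=\frac m2\sum_j(q_jp_j+p_jq_j),\\
L_j=\begin{cases}\sqrt\beta\,a_j,&j\le n/2,\\ \sqrt{\beta-2\kappa}\,a_j^*,&j>n/2.\end{cases}
\end{gathered}
\end{equation}
Its parameters in the sense of Section \ref{s:sys} are $\beta$ and $\kappa$. Also $\|M\|=m$ and $\Tr D/\kappa=n(\beta/\kappa-1)$.

\begin{theorem}\label{th:low}
Consider (\ref{e:plant}) with $R=I$.

(i) For any $H_2,H_3\in\cO$, even time-dependent ones, every regular solution has $J\ge n(\beta/\kappa-3)$.

(ii) Let $n=2$ and $\mu>0$. Suppose that a constant controller $\frac12x^TKx$ guarantees the cost $\lambda$ on the perturbations $\frac12x^T\Delta x$ with $\Delta$ real symmetric and $\|\Delta\|\le\mu$. Then
\[
\lambda\ge10^{-6}\,\frac\beta\kappa\Big[1+\rho\Big(m+\beta+\frac{\beta\mu}\kappa\Big)^2\Big].
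\]
\end{theorem}

\emph{Proof:} (i) For $\nu\ge0$, expansion in powers of $1/(\nu+1)$ gives
\begin{align*}
\nu\log\frac\nu{\nu+1}&\ge-1+\frac1{2(\nu+1)},\\
(\nu+1)\log\frac{\nu+1}\nu&\ge1+\frac1{2(\nu+1)} .
\end{align*}
Use these with $\nu=\nu_j=\langle a_j^*a_j\rangle$, noting that $\sum_j2(\nu_j+1)=\langle\cN\rangle+n$. The integrand in Lemma \ref{l:ent} is then at least
\[
-n\kappa+\frac{(\beta-2\kappa)n^2}{\langle\cN\rangle+n}.
\]
If $J<\infty$, there are times $T\to\infty$ at which $\langle\cN\rangle$, and hence the entropy, is bounded. Divide by these $T$ and apply Jensen's inequality. This gives $(\beta-2\kappa)n^2/(J+n)\le n\kappa$, as required.

(ii) Order the variables as $q_1,p_1,q_2,p_2$, so that $\Theta=\operatorname{diag}(\theta,\theta)$ with $2\times2$ blocks. Put $k=\|K\|$, $\ell=\beta-\kappa$, $\Pi=\operatorname{diag}(I,-I)$ and $Y=M+K+\Delta$. The closed loop drift is $A-\frac\kappa2I$, where
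\[
A=\Theta Y-\tfrac\ell2\Pi .
\]
This drift is Hurwitz for all admissible $\Delta$. Otherwise, coherent states of large amplitude would have arbitrarily large cost.

For $\Delta=0$, let $\Sigma>0$ be the stationary covariance. Multiplying its Lyapunov equation by $\Sigma^{-1}$ and taking traces gives $\Tr(\Sigma^{-1}D)=4\kappa$. Since $D\ge\frac\beta4I$, we obtain $\Sigma\ge\frac\beta{16\kappa}I$. Hence
\[
\lambda\ge\frac\beta{16\kappa}(1+\rho k^2),
\]
and it suffices to prove that $m+\beta+\beta\mu/\kappa\le250k$.

First take the $\Delta$ which changes $m$ to $m+\mu$. Then $F+\Theta\Delta$ is diagonal and has an entry $m+\mu+\beta/2-\kappa$. For $0\le t\le1$, the spectrum of $F+\Theta\Delta+t\Theta K$ lies in the four discs of radius $k$ around the diagonal entries. By continuity, each component of their union contains an eigenvalue. Stability therefore requires
\begin{equation}\label{e:7k}
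m+\mu+\beta/4\le7k .
\end{equation}
Consequently $m+\beta\le28k$, and $\|Y\|\le8k$ and $\|A\|\le15k$ for all admissible $\Delta$. If $\mu\le\kappa$ we are done, so assume $\mu>\kappa$.

Let $Y_{ij}$ be the $2\times2$ blocks of $Y$, and put $y=\max_i\|Y_{ii}\|$. Split $\Theta Y=A_{\rm d}+A_{\rm o}$ into its block diagonal and off-diagonal parts. For $2\times2$ matrices, $Z\theta Z^T=(\det Z)\theta$. Hence $A_{\rm o}^2=-(\det Y_{12})I$ and $(\theta Y_{ii})^2=-(\det Y_{ii})I$. Expanding the cube, and using $\Tr\theta Y_{ii}=0$, gives
\begin{equation}\label{e:cube}
\Tr A^3=3\ell(\det Y_{11}-\det Y_{22}).
\end{equation}
Since $\Pi$ anticommutes with $A_{\rm o}$, we also have $(A-A_{\rm d})^2=c_0I$ for a real $c_0$. Thus
\[
\|A^2-c_0I\|\le2\|A\|y+y^2\le38ky .
\]
Let $z_j$ be the eigenvalues of $A$ and $\alpha_j=\operatorname{Re}z_j$. We have $\alpha_j<\kappa/2$ and $\sum\alpha_j=0$, so $|\alpha_j|\le3\kappa/2$ and $\sum|\alpha_j|\le3\kappa$. Moreover,
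\[
\Tr A^3=3\sum_j\alpha_j\operatorname{Re}(z_j^2-c_0)-2\sum_j\alpha_j^3 .
\]
Comparison with (\ref{e:cube}) yields
\begin{equation}\label{e:det}
\ell\,|\det Y_{11}-\det Y_{22}|\le114\kappa ky+\tfrac92\kappa^3 .
\end{equation}

Let $y_0$ be the value of $y$ at $\Delta=0$. In an orthonormal eigenbasis, a block attaining it is $\operatorname{diag}(\epsilon y_0,y_1)$ with $\epsilon\in\{1,-1\}$. Let $\Delta$ equal $\operatorname{diag}(\epsilon\mu,\pm\mu)$ on this block and vanish elsewhere. The two resulting determinants differ by $2\mu(y_0+\mu)$ in modulus. For one sign, the left side of (\ref{e:det}) is therefore at least $\ell\mu(y_0+\mu)$, while $y\le y_0+\mu$. Dividing by $y_0+\mu$ and using $\kappa<\mu\le7k$, we find
\[
\ell\mu\le114\kappa k+\tfrac92\kappa^2\le146\kappa k .
\]
Since $\ell\ge3\beta/4$, this gives $\beta\mu/\kappa\le195k$, which completes the proof.
\hfill$\Box$

\begin{remark}
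Let $\beta/\kappa\to\infty$ in part (i). It shows that the level $\|R\|\Tr D/\kappa$ of Theorem \ref{th:main} cannot be reduced by a fixed factor for all plants, whatever controller Hamiltonian is used. By part (ii), when $\kappa\le\beta/4$, no bound of the form $n\,f(\|M\|,\beta,\kappa,\mu,\rho)$ for constant quadratic controllers improves on (\ref{e:order}) by more than an absolute factor. Controllers which bring their own dissipation, as in \cite[Section VI]{XPD15}, change $L$ and are outside these statements.
\end{remark}

\section{ILLUSTRATIVE EXAMPLE}\label{s:ex}
Take (\ref{e:plant}) with $n=2$, $m=0$, $\beta=20$, $\kappa=1$ and $R=I$. This is a lossy cavity and an amplifying cavity:
\[
L_1=\sqrt{20}\,a_1,\qquad L_2=\sqrt{18}\,a_2^* .
\]
For every $K$, the diagonal block of $F+\Theta K$ belonging to the second mode has trace $18$. The symmetric part of this drift is thus never negative definite. The design LMIs of \cite{XPD14,XPD17} are therefore infeasible, however small the uncertainty.

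Let $H_2\in\Wp(2,\mu)$, which allows Kerr and wave mixing terms of either sign. By Theorem \ref{th:main}(iii), no constant quadratic controller guarantees a finite cost. For $g\ge19$, put
\begin{gather*}
v_g=\cN+\frac{19}g\,i(a_1^*a_2-a_2^*a_1),\\
H_3=g(a_1^*a_2+a_2^*a_1)+\omega v_g^2 .
\end{gather*}
A direct calculation gives $\cG_0(v_g)=-v_g+38$, and the matrix of $v_g$ has least eigenvalue $1-19/(2g)$. After rescaling $v_g$, Theorem \ref{th:anpol} gives, for all sufficiently large $\omega$,
\[
J\le\frac{38}{1-19/(2g)}+\frac C\omega+C\rho\,\omega^2 ,
\]
where $C$ depends on $g$ and $\mu$. So for any $\mu$, every cost level above $38$ can be guaranteed when $\rho$ is small enough. By Theorem \ref{th:low}(i), no controller Hamiltonian achieves a cost below $34$, even when $H_2$ is known and $\rho=0$.

\section{CONCLUSION}\label{s:con}
For linear quantum systems with a controller Hamiltonian acting on all modes, a finite cost can be guaranteed against bounded families of time-invariant polynomial perturbations exactly when total loss exceeds total gain. For perturbations of degree $2d\ge4$, the least degree of a polynomial controller is $2d$. For sector bounded perturbations, an explicit quadratic controller has a cost bound of the best worst-case order, in the sense of Theorem \ref{th:low}(ii). The numerical constants have not been optimized, and an LMI design may give a smaller bound on a plant where it is feasible. The exact optimal cost of a given plant at a fixed $\rho>0$ is not determined here.

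\end{document}
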